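# The Smoothness Needed to Convert Nonlinear Inequality Constraints to Separable Form

Claude

*Autonomous unpublished manuscript*

**Abstract.** The method of Hamed and McCormick for bounding variables begins by converting the constraints to separable form, which they do for factorable functions. This paper determines how far that conversion extends when the functions of one variable must be of class $C^k$, $k\ge1$. If $r>nk$, every $C^r$ function of $n$ variables is, on a cube, the optimal value function of a separable program with linear constraints and $C^k$ objective terms. If $1\le r<nk$, a generic $C^r$ function is not. More generally, ask that a violation $\varepsilon$ of the separated constraints cause, on compact sets, a violation $O(\varepsilon^\theta)$ of the original one. For $r\ge1$, the supremum of the exponents $\theta$ available for all $C^r$ functions is $\min\{1,r/(nk)\}$. With $C^\infty$ terms every closed set can be separated, but for the gamma distribution function no positive exponent is then possible.

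**Key words.** Separable programming, factorable functions, error bounds, superposition.

## 1. Introduction

The algorithm of Falk and Soland [1] made separable form a standard input for global optimization, and McCormick [10] showed how to bring factorable functions to this form by adding variables. The generalized Fourier method of Hamed and McCormick [3] starts from the same conversion. In their Section 4.4 they point out that no conversion is known for general constraints, and they name the gamma distribution function as an unresolved case. This paper finds the limits of the conversion.

A *separable system* in the variables $z=(x,t,y)$ is a finite set of constraints

$$g_i(z)=\sum_j g_{ij}(z_j)\le0 .$$

It is of class $C^k$ if all the unary functions $g_{ij}:\mathbb R\to\mathbb R$ are. An equality counts as two inequalities. The *residual* is $\operatorname{res}(z)=\max\{0,\max_i g_i(z)\}$.

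The system *separates $f$ over* $D\subset\mathbb R^n$ if, for $x\in D$, the inequality $f(x)\le t$ holds exactly when $\operatorname{res}(x,t,y)=0$ for some $y\in\mathbb R^q$. This is the equivalence used in [3]. Several constraints $f_i(x)\le b_i$ are handled by separating each $f_i$ and fixing $t=b_i$.

Constraints are solved only to a tolerance, so we also measure stability. A separation has *error exponent* $\theta>0$ if every compact subset of $D\times\mathbb R\times\mathbb R^q$ has a constant $C$ such that, on that subset,

$$f(x)-t\le C\operatorname{res}(x,t,y)^\theta .$$

McCormick's conversion has exponent one when its unary functions are $C^1$.

Throughout, $k\ge1$ is an integer, $r\ge1$ is real, and $I=[0,1]$. For nonintegral $r$, $C^r$ is the local Hölder class. The main result is that, if $r>nk$, every $f\in C^r(\mathbb R^n)$ can be written as

$$f(x)=\min_{y\in\mathbb R^q}\ \sum_{j=1}^N\varphi_j\big(w_j(x,y)\big),\qquad x\in I^n, \tag{1.1}$$

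with $\varphi_j\in C^k(\mathbb R)$ and linear forms $w_j$ that do not depend on $f$. Introducing variables $u_j=w_j(x,y)$ gives a separation with exponent one and only one nonlinear constraint. For $r<nk$ this is generically impossible, and the critical exponent is $r/(nk)$.

The closest earlier work falls into four groups.

1. *Continuous superpositions.* Kolmogorov's theorem [7] separates every continuous function on a cube using continuous unary functions; see Laczkovich [9] for bounded functions on $\mathbb R^n$. Fridman [2] made the inner functions Lipschitz. Song et al. [12] obtain $C^2$ functions in an approximate representation.
2. *Obstructions to smoothness.* Vitushkin [13] showed that, for $r<nk$, some $C^r$ functions of $n$ variables are not superpositions of $C^k$ unary functions and addition. Vitushkin and Henkin [14] showed that Kolmogorov's form fails with fixed $C^1$ inner functions. Our lower bound adapts the entropy proof of Vitushkin's theorem [8]. Formula (1.1) shows that his threshold is the true one once minimization is allowed.
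3. *Digit constructions.* We use functions that are flat but not constant on Cantor sets, an idea of Whitney [15]. Schmidt-Hieber [11] uses Cantor codes in superpositions. Yarotsky and Zhevnerchuk [17] store Taylor coefficients in digits.
4. *Differential algebra.* Section 5.2 combines a desingularization device of the kind used by Wilkie [16] with an independence property of the incomplete gamma function due to Johnson, Reinhart and Rubel [4].

We know of no published result that separates all functions of a smoothness class exactly, for $n\ge2$, with continuously differentiable unary functions.

Section 2 constructs the unary functions. Section 3 shows how tests on a few digit strings at a time can certify a Taylor polynomial. Section 4 proves (1.1) and finds the critical exponent. Section 5 treats $C^\infty$ systems, and Section 6 concludes.

## 2. Constructing Functions of One Variable

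Below, $|\cdot|$ is the maximum norm, and $C$ denotes constants that may change from line to line.

LEMMA 2.1. *Let $E\subset\mathbb R$ be nonempty and compact, and let $\kappa>k$.*

(a) *There is $h\in C^k(\mathbb R)$ with $h=0$ on $E$ and $h(w)\ge\operatorname{dist}(w,E)^\kappa$ for all $w$.*

(b) *If $\phi:E\to\mathbb R$ satisfies $|\phi(a)-\phi(a')|\le A|a-a'|^\kappa$, there is $\Phi\in C^k(\mathbb R)$ with $|\Phi(w)-\phi(a)|\le C|w-a|^\kappa$ for all $a\in E$ and $w\in\mathbb R$.*

*Proof.* Write $\Delta(w)=\operatorname{dist}(w,E)$. Suppose $F$ is $C^k$ off $E$, and that near $E$ we have $F^{(l)}=O(\Delta^{\kappa-l})$ for $1\le l\le k$ and $F(w)-F(a)=O(|w-a|^\kappa)$ for $a\in E$. Induction on $l$, using difference quotients, shows that $F\in C^k$ with $F^{(l)}=0$ on $E$. Both constructions below satisfy this criterion.

(a) On a bounded gap $(a,a')$ of $E$ put $h=[2(w-a)(a'-w)/(a'-a)]^\kappa$. Elsewhere put $h=\Delta^\kappa$. The bracket lies between $\Delta$ and $2\Delta$, and its first two derivatives are bounded by $2$ and $2/\Delta$. The required estimates follow.

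(b) Fix a smooth $S:\mathbb R\to I$ equal to $0$ on $(-\infty,1/3]$ and to $1$ on $[2/3,\infty)$. Put $\Phi=\phi$ on $E$, continue it as a constant on each unbounded gap, and on a bounded gap put

$$\Phi(w)=\phi(a)+[\phi(a')-\phi(a)]\,S\Big(\frac{w-a}{a'-a}\Big).$$

The $l$th derivative is $O((a'-a)^{\kappa-l})$ and vanishes unless $\Delta\ge(a'-a)/3$. If $a_0\in E$ is nearest to $w$, then $|\Phi(w)-\phi(a_0)|\le A(3\Delta)^\kappa$. Also $|a_0-a|\le2|w-a|$ for every $a\in E$. This gives the stated inequality. QED.

A *string* is a sequence $\sigma=(\sigma(1),\sigma(2),\ldots)$ of zeros and ones. Fix $b=2^M$ with $M\ge4$, and put

$$e(\sigma)=\sum_{i\ge1}\sigma(i)b^{-i}.$$

Call positive integers $\lambda_1,\ldots,\lambda_a$ *decoding weights* if their subset sums are distinct and their total is at most $b/4$. For example, $1,2,\ldots,2^{a-1}$ are decoding weights when $a\le M-2$.

LEMMA 2.2. *If two $a$-tuples of strings first differ at position $i$, then for any decoding weights*

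$$\Big|\sum_j\lambda_je(\sigma_j)-\sum_j\lambda_je(\tau_j)\Big|\ge b^{-i}/2 .$$

*Proof.* Position $i$ contributes at least $b^{-i}$ in absolute value. The later positions contribute at most $(b/4)b^{-i}/(b-1)\le b^{-i}/2$. QED.

Thus a unary function of one linear form can inspect $M-2$ strings. A point of $I^n$ will occupy $nM$ strings, so no one form sees the whole point. The next section overcomes this difficulty.

## 3. Certifying a Taylor Polynomial by Tests on Few Strings

### 3.1. STATEMENT OF THE RESULT

Let $f\in C^r(\mathbb R^n)$ and $d=\lceil r\rceil-1$. Its Taylor polynomials of degree $d$ have remainder $O(|x-x_0|^r)$, uniformly on bounded sets. After multiplying $f$ by a positive constant, we may assume that for $x_0\in I^n$ their coefficients in the basis $\{x^\alpha:|\alpha|\le d\}$ lie in $[-\frac12,\frac12]$. Here $|\alpha|$ is the total degree.

We use a finite family of strings $\sigma=(\sigma_v)_{v\in V}$. It includes $nM$ *point strings* $\sigma_{j,p}$ and, for each $\alpha$, $H$ *coefficient strings* $\sigma_{\alpha,p}$, where $H\ge rM$ is an integer. Interleaving their digits gives the binary numbers

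$$\hat x_j(\sigma)=\sum_{p=1}^M\sum_{i\ge1}\sigma_{j,p}(i)2^{-M(i-1)-p},\qquad \xi_\alpha(\sigma)=\sum_{p=1}^H\sum_{i\ge1}\sigma_{\alpha,p}(i)2^{-H(i-1)-p}.$$

Put $P_\sigma(x)=\sum_\alpha(\xi_\alpha(\sigma)-\frac12)x^\alpha$.

A *test* consists of a subset $W\subset V$ and a nonempty set $K$ of tuples $(\tau_v)_{v\in W}$ that is closed in the product topology. Its *size* is $|W|$. The family $\sigma$ *passes* if its restriction to $W$ lies in $K$. It *passes to depth $L$* if that restriction agrees with some member of $K$ in the first $L$ positions.

THEOREM 3.1. *Let $M\ge5$ and $0<\rho<r(M-3)/(nM)$. There are a finite set $V$ and finitely many tests of size at most $M-2$ with the following properties.*

(i) *For each $x\in I^n$, some $\sigma$ with $\hat x(\sigma)=x$ passes all the tests.*

(ii) *If $\sigma$ passes all the tests to depth $L\ge0$ and $|x-\hat x(\sigma)|\le b^{-L}$, then $|P_\sigma(x)-f(x)|\le Cb^{-\rho L}$, with $C$ independent of $\sigma$, $L$ and $x$.*

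*The set $V$ and the subsets $W$ do not depend on $f$.*

The plan is as follows. A test can read roughly the first $ML/n$ digits of every coordinate of $\hat x$. These suffice to look up a polynomial that approximates $f$ near $\hat x$ to roughly $b^{-rL/n}$. We compare that polynomial with $P_\sigma$ by the standard device of residue arithmetic, which needs only tests of size three.

### 3.2. CONSTRUCTION OF THE TESTS

Put $\rho_2=r(M-3)/(nM)$, $\rho_1=(\rho+\rho_2)/2$ and $\eta=1-\rho/\rho_1$. Take a large integer $L_0$, which may depend on $f$, and let

$$L_m=\lceil(\rho_1/\rho)L_{m-1}\rceil,\qquad m\ge1 .$$

At *stage $m$* write $L=L_m$ and $l=L_m-L_{m-1}$, so that $l\ge\eta L$.

The *word* of a string at stage $m$ is the integer in $[0,2^l)$ formed by its digits in positions $L_{m-1}+1,\ldots,L_m$. A nonnegative integer with at most $cL$ binary digits can be stored in the words of $\lceil c/\eta\rceil$ strings, unused digits being ignored. This number of strings does not depend on $m$. Words of different stages can be chosen independently.

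Each condition below involves a fixed set of strings, and at stage $m$ it concerns only their first $L_m$ digits. The corresponding test imposes it at every stage. This defines a closed set, and passing to depth $L_m$ implies the condition of stage $m$.

*Step A (the address).* Interleave the binary digits of $\hat x_1,\ldots,\hat x_n$, as given by the point strings, into one sequence. Deal that sequence cyclically into $M-3$ new *address strings*. Digit $i$ of an address string is then a copy of a digit in position at most $i$ of a point string. For each pair of an address string and a point string, require the copies in positions up to $L$ to be correct. These conditions have size two.

When they hold, the first $L$ digits of the address strings give the first $\lfloor(M-3)L/n\rfloor$ digits of each $\hat x_j$. These digits define a point $x^0\in I^n$ with

$$|\hat x-x^0|\le2\cdot2^{-(M-3)L/n}.$$

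*Step B (the table).* For each possible $x^0$, write the Taylor polynomial there as $\sum(\xi^0_\alpha-\frac12)x^\alpha$, and fix binary expansions of the $\xi_\alpha^0\in I$. Store in new strings integers $T_\alpha$ with $HL$ binary digits. Require $T_\alpha$ to consist of the first $HL$ digits of $\xi_\alpha^0$, where $x^0$ is read from the address strings. Impose this one word at a time, so that each condition has size $M-2$.

Put $P^T(x)=\sum(2^{-HL}T_\alpha-\frac12)x^\alpha$. If the conditions of Steps A and B hold, Taylor's estimate and $H\ge rM$ give

$$|P^T(x)-f(x)|\le Cb^{-\rho_2L}\quad\text{for }|x-\hat x|\le(d+1)b^{-L}. \tag{3.1}$$

*Step C (the comparison).* Let $X_j$ be the integer formed by the first $ML$ digits of $\hat x_j$, and $U_\alpha$ the integer formed by the first $HL$ digits of $\xi_\alpha$. Define $P^U$ in the same way as $P^T$. On bounded sets,

$$|P^U-P_\sigma|\le Cb^{-rL}. \tag{3.2}$$

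For $\nu\in\{0,\ldots,d\}^n$ consider the integer

$$E_\nu=\sum_\alpha(U_\alpha-T_\alpha)(X+\nu)^\alpha b^{(d-|\alpha|)L}
=2^{HL}b^{dL}\,(P^U-P^T)\big((X+\nu)b^{-L}\big). \tag{3.3}$$

Let $g=\lfloor(H+dM-\rho_1M)L\rfloor\ge0$, and store in new strings an integer $Z_\nu$ with $g+1$ binary digits. We shall enforce

$$F_\nu:=E_\nu+2^g-Z_\nu=0. \tag{3.4}$$

A suitable $Z_\nu$ exists exactly when $-2^g\le E_\nu<2^g$.

Call an integer a *leaf* if it is determined by $m$ and the first $L$ digits of at most one string. Each of $X_j$, $U_\alpha$, $T_\alpha$ and $Z_\nu$ is a sum of a fixed number of leaves. Hence $F_\nu$ is computed from leaves by a list of additions, subtractions and multiplications that is the same for all $m$ and $f$. Moreover $|F_\nu|\le2^{c_1L}$ for all values of the strings, with $c_1$ independent of $m$ and $f$.

Let $J=\lceil2c_1/\eta\rceil$. For each of the first $J$ primes, take as a modulus its largest power not exceeding $2^l$. If $L_0$ is large, each modulus exceeds $2^{l/2}$, and so their product exceeds $|F_\nu|$. Thus (3.4) holds exactly when it holds modulo each of them.

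For each $\nu$, each of the $J$ primes, and each leaf or operation in the list, introduce a string whose word is to hold the corresponding residue. Require that:

- each leaf residue is correct;
- the residue of each operation follows from the residues of its two arguments;
- the final residue is zero.

These conditions have size at most three. They imply (3.4), and they can be satisfied whenever (3.4) holds.

### 3.3. PROOF OF THEOREM 3.1

PART ONE. (Passing the tests). Given $x\in I^n$, choose the point and coefficient strings so that $\hat x=x$ and $P_\sigma$ is the Taylor polynomial at $x$. Fill in the address and table strings correctly.

At the points $(X+\nu)b^{-L}$ we have $|P_\sigma-f|\le Cb^{-rL}$. By (3.1)–(3.3),

$$|E_\nu|\le C\,2^{HL}b^{dL}b^{-\rho_2L}.$$

Since $\rho_2>\rho_1$, this is less than $2^g$ at every stage when $L_0$ is large. The integers $Z_\nu$ and the residues can therefore be filled in at every stage. This proves (i), and shows that the tests are nonempty.

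PART TWO. (The estimate). Suppose the conditions of stage $m$ hold. By (3.3) and (3.4), the polynomial

$$\nu\mapsto(P^U-P^T)\big((X+\nu)b^{-L_m}\big)$$

is bounded by $b^{-\rho_1L_m}$ on $\{0,\ldots,d\}^n$. Its degree is at most $d$, so by interpolation it is bounded by $Cb^{-\rho_1L_m}$ on $[-2,2]^n$. With (3.1) and (3.2) this gives

$$|P_\sigma(x)-f(x)|\le Cb^{-\rho_1L_m}\quad\text{for }|x-\hat x|\le b^{-L_m}.$$

For an arbitrary depth $L\ge L_1$, choose $m$ with $L_m\le L<L_{m+1}$. Then $\rho L\le\rho_1L_m+\rho$, and (ii) follows. For $L<L_1$ it follows because $P_\sigma$ and $f$ are uniformly bounded on the region concerned. QED.

## 4. Separating Constraints with $C^k$ Functions

### 4.1. THE BASIC ESTIMATE

THEOREM 4.1. *Let $0<\theta\le1$ and $\theta<r/(nk)$. There are an integer $q$ and linear forms $w_1,\ldots,w_N$ on $\mathbb R^n\times\mathbb R^q$ with integer coefficients, depending only on $n,k,r,\theta$, with the following property. For every $f\in C^r(\mathbb R^n)$ there are $\psi_j,h_j\in C^k(\mathbb R)$, with $h_j\ge0$, and a constant $C$ such that*

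$$\Psi=\sum_j\psi_j(w_j),\qquad\Pi=\sum_jh_j(w_j)$$

*satisfy:*

(i) *for each $x\in I^n$ there is $y\in I^q$ with $\Pi(x,y)=0$;*

(ii) *$|\Psi(x,y)-f(x)|\le C\,\Pi(x,y)^\theta$ for all $x\in I^n$ and $y\in\mathbb R^q$.*

*Proof.* Scale $f$ as in Section 3.1; the scaling is undone at the end by rescaling $\Psi$. Choose $\kappa\in(k,k+1)$ with $\rho:=\theta\kappa<r/n$. Choose $M$ so large that Theorem 3.1 applies and $b\ge4(d+3)^{d+2}$. Put $H=M(d+k+1)$.

Take the tests of Theorem 3.1, and add for each $v\in V$ the test of size one that accepts every string. Introduce one variable $y_v$ for each $v\in V$, and define the linear forms

$$\ell_j(y)=\sum_{p=1}^M2^{M-p}y_{j,p},\qquad\zeta=x-\ell(y).$$

Writing $e(\sigma)=(e(\sigma_v))_{v\in V}$, we have $\ell(e(\sigma))=\hat x(\sigma)$.

PART ONE. (Constructing $\Pi$). For a test $K$ on the strings $v_1,\ldots,v_a$, let $w_K=\sum_i2^{i-1}y_{v_i}$. Let $h_K$ be the function of Lemma 2.1(a) for the compact set $w_K(e(K))$. Put

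$$\Pi=\sum_Kh_K(w_K)+\sum_j|\zeta_j|^\kappa .$$

All terms are $C^k$. Theorem 3.1(i) gives (i), with $y=e(\sigma)$.

For arbitrary $(x,y)$ put $\delta=\Pi^{1/\kappa}$. The tests of size one provide a family $\sigma$ with

$$|y-e(\sigma)|\le\delta,\qquad|\zeta|\le\delta. \tag{4.1}$$

Since the coefficients of $\ell_j$ sum to $b-1$, we have $|x-\hat x(\sigma)|\le b\delta$.

Suppose $\delta<b^{-L-1}$, where $L\ge0$. For each test there is $\tau\in K$ with $|w_K(y)-w_K(e(\tau))|\le\delta$. Therefore

$$|w_K(e(\sigma))-w_K(e(\tau))|\le(b/4+1)\delta<b^{-L}/2 .$$

By Lemma 2.2, $\sigma$ passes every test to depth $L$. Apply Theorem 3.1(ii) with the largest such $L$, or with $L\to\infty$ if $\delta=0$. This gives

$$|P_\sigma(x)-f(x)|\le C\delta^\rho\qquad\text{when }\delta<1/b. \tag{4.2}$$

PART TWO. (Constructing $\Psi$). Expand $P_\sigma(x)=P_\sigma(\ell(y)+\zeta)$. It is a finite linear combination, with fixed coefficients, of terms $\phi(\sigma_v)\,\mu(y,\zeta)$. Here $v=(\alpha,p)$ indexes a coefficient string,

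$$\phi(\sigma_v)=\sum_i\sigma_v(i)2^{-H(i-1)-p}-\frac1{2H},$$

and $\mu$ is a monomial of some degree $d'\le d$. We approximate each term by a sum of unary functions of linear forms.

Let $y_{v_1},\ldots,y_{v_a}$ consist of $y_v$ and the $y$-variables occurring in $\mu$, so that $a\le d+1$. Consider all forms

$$w=\sum_{i=1}^a\lambda_iy_{v_i}+\sum_{j=1}^n\lambda'_j\zeta_j,\qquad\lambda_i-(d+3)^i\in\{0,\ldots,d\},\quad\lambda'_j\in\{0,\ldots,d\}.$$

Each $\lambda_i$ exceeds the sum of its predecessors, and their total is less than $(d+3)^{d+2}$. They are therefore decoding weights.

The powers $w^{d'}$ span the homogeneous polynomials of degree $d'$ in these variables. Indeed, a linear functional annihilating them defines a polynomial in $(\lambda,\lambda')$ of degree at most $d$. That polynomial vanishes on a grid with $d+1$ values in each coordinate, so it is zero, and hence so is the functional. Thus $\mu=\sum_wc_ww^{d'}$ for some constants $c_w$.

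For each $w$, Lemma 2.2 shows that $\phi(\sigma_v)$ is a well defined function of the number $\sum_i\lambda_ie(\sigma_{v_i})$. If two tuples first differ at position $i$, these numbers differ by at least $b^{-i}/2$, while the values of $\phi$ differ by at most

$$2^{-H(i-1)}\le2^Hb^{-\kappa i}.$$

Lemma 2.1(b) therefore gives $\Phi_w\in C^k$ with $|\Phi_w(w)-\phi(\sigma_v)|\le C\delta^\kappa$ whenever (4.1) holds. For $\delta\le1$ the forms $w$ are bounded, so

$$\Big|\sum_wc_w\Phi_w(w)w^{d'}-\phi(\sigma_v)\mu(y,\zeta)\Big|\le C\delta^\kappa .$$

Let $\Psi$ be the corresponding linear combination of these sums. Multiply each of its unary functions by a compactly supported smooth function equal to one on the range used when $\delta\le1$. Then $\Psi$ is bounded, and

$$|\Psi(x,y)-P_\sigma(x)|\le C\delta^\kappa\qquad\text{when }\delta\le1. \tag{4.3}$$

Since $\rho=\theta\kappa\le\kappa$, estimates (4.2) and (4.3) prove (ii) for $\delta<1/b$. For $\delta\ge1/b$ it holds because $\Psi$ and $f|_{I^n}$ are bounded. QED.

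### 4.2. VALUE FUNCTIONS AND UNBOUNDED VARIABLES

THEOREM 4.2. *If $r>nk$, every $f\in C^r(\mathbb R^n)$ has a representation (1.1) with $\varphi_j\in C^k(\mathbb R)$. The forms $w_j$ have integer coefficients and depend only on $n,k,r$. The minimum is attained in $I^q$.*

*Proof.* Take $\theta=1$ in Theorem 4.1 and put $\varphi_j=\psi_j+Ch_j$. Then $\Psi+C\Pi\ge f(x)$, with equality wherever $\Pi=0$. QED.

In [3] no bounds on $x$ are known in advance. The next result covers that situation, using additional nonlinear constraints.

THEOREM 4.3. *If $0<\theta\le1$ and $\theta<r/(nk)$, every $f\in C^r(\mathbb R^n)$ has a $C^k$ separation over $\mathbb R^n$ with error exponent $\theta$.*

*Proof.* Choose a smooth map $\beta:\mathbb R\to\mathbb R^n$ taking $\mathbb Z$ onto $\mathbb Z^n$. For each $\iota\in\mathbb Z$ apply Theorem 4.1 to $f(\beta(\iota)+\cdot)$. This gives functions $\psi_j^\iota,h_j^\iota$, always with the same forms $w_j$.

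Choose $A>0$ with $|w_j|\le A$ on $I^{n+q}$. Choose $C^k$ functions such that $\psi_j(w+6A\iota)=\psi_j^\iota(w)$ and $h_j(w+6A\iota)=h_j^\iota(w)$ for $|w|\le2A$ and $\iota\in\mathbb Z$. Now regard $\iota$ as a real variable, and use the separable system

$$\sin\pi\iota=0,\qquad(x',y)\in I^{n+q},\qquad x=\beta(\iota)+x',\qquad u_j=w_j(x',y)+6A\iota, \tag{4.4}$$

$$\sum_j\psi_j(u_j)\le t,\qquad\sum_jh_j(u_j)\le0. \tag{4.5}$$

By Theorem 4.1 it is solvable exactly when $f(x)\le t$.

Take a point with small residual $\varepsilon$ in a fixed compact set. Round $\iota$, project $(x',y)$ onto $I^{n+q}$, and recompute $x$ and $u$. This moves the point by $O(\varepsilon)$ and makes (4.4) exact, while (4.5) holds to within $O(\varepsilon)$. Only finitely many integers $\iota$ occur, and $f$ is locally Lipschitz. Theorem 4.1(ii) therefore gives $f(x)-t\le C\varepsilon^\theta$. For residuals bounded away from zero the inequality follows from compactness. QED.

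### 4.3. THE MATCHING LOWER BOUND

No $C^1$ separation has an exponent greater than one. Indeed, lowering $t$ by $\varepsilon$ at a feasible point with $t=f(x)$ creates a residual $O(\varepsilon)$. The other restriction in Theorem 4.3 is also necessary, apart from its endpoint.

THEOREM 4.4. *In the Banach space of functions on $\mathbb R^n$ with finite $C^r$ norm, every $f$ outside a set of first category has the following property. For every $k$, no $C^k$ separation of $f$ over $I^n$, of any size, has an error exponent greater than $r/(nk)$. In particular, if $r<nk$, such an $f$ has no representation (1.1) with $C^k$ terms.*

*Proof.* Suppose $f$ has a $C^k$ separation with exponent $\theta>r/(nk)$. By decreasing $\theta$ we may take it rational.

For each integer $R$, consider the set of $x\in I^n$ for which $(x,f(x))$ extends to a feasible point of the box $|z|\le R$. These sets are closed and cover $I^n$. By Baire's theorem one of them contains a dyadic cube $Q$. For some integer $A$ the following then hold:

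- there are at most $A$ constraints and at most $A$ variables;
- all unary functions have $C^k$ norm at most $A$ on $[-R,R]$;
- each $(x,f(x))$ with $x\in Q$ extends to a feasible point of the box;
- $f(x)-t\le A\operatorname{res}(z)^\theta$ at points of the box with $x\in Q$.

Let $\mathcal F$ be the class of all functions admitting such a system, for given $k,\theta,Q,R,A$. There are countably many classes, so it suffices to show that each is nowhere dense.

A bounded subset of $C^k[-R,R]$ can be divided into $\exp(C\varepsilon^{-1/k})$ sets of uniform diameter at most $\varepsilon$ [8]. Hence the systems fall into $\exp(C\varepsilon^{-1/k})$ groups, within each of which the systems have the same size and their residuals differ by at most $A\varepsilon$ on the box.

If $f$ and $\tilde f$ have systems in the same group, insert a feasible extension of $(x,f(x))$ into the system for $\tilde f$. This gives $\tilde f(x)-f(x)\le A(A\varepsilon)^\theta$ on $Q$, and the same holds with $f$ and $\tilde f$ exchanged. So $\mathcal F$, and also its closure, is covered by $\exp(C\varepsilon^{-1/k})$ sets of diameter at most $C\varepsilon^\theta$ in the uniform norm on $Q$.

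On the other hand, divide $Q$ into cubes of side $h$. To the center of any ball of the Banach space add, in each cube, a smooth bump of height $\pm ch^r$. For small fixed $c$ this gives $\exp(c'h^{-n})$ members of the ball that differ pairwise by at least $ch^r$ on $Q$.

Take $h^r$ comparable to a sufficiently large multiple of $\varepsilon^\theta$. Then each covering set contains at most one of these functions. Since $\theta n/r>1/k$, they outnumber the covering sets as $\varepsilon\to0$. Hence the closure of $\mathcal F$ contains no ball.

Finally, (1.1) yields the system $u_j=w_j(x,y)$, $\sum\varphi_j(u_j)\le t$. It has exponent one because the $\varphi_j$ are locally Lipschitz. QED.

## 5. Separating Constraints with $C^\infty$ Functions

### 5.1. SEPARATION WITHOUT AN ERROR BOUND

THEOREM 5.1. *Every closed set $S\subset\mathbb R^n$ is the projection of the feasible set of a $C^\infty$ separable system.*

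*Proof.* First let $S\subset I^n$ be nonempty. Take $M=4$. Use the $4n$ point strings and one more string $\omega$, which is to contain all their digits, interleaved. Use the following tests:

- for each string, the test of size one that accepts everything;
- for each point string, the test that it is correctly copied into $\omega$;
- the test that the point encoded by $\omega$ lies in $S$.

All have size at most two. Form $\Pi$ as in Theorem 4.1, using $\zeta_j^2$ and nonnegative $C^\infty$ functions $h_K$ with zero sets exactly $w_K(e(K))$. By Lemma 2.2, $\Pi\le0$ holds exactly when $y=e(\sigma)$ for a family passing all the tests and $x=\hat x(\sigma)$. The projection is therefore $S$. For empty $S$, replace one $h_K$ by the constant one.

The forms do not depend on $S$. For general $S$, combine the systems for its intersections with the unit cubes of the integer lattice by (4.4) and the second inequality of (4.5). QED.

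### 5.2. THE GAMMA DISTRIBUTION FUNCTION

For a fixed $a>0$, the function named in [3] is

$$G(x_1,x_2)=\frac{\gamma(s,u)}{\Gamma(s)},\qquad\gamma(s,u)=\int_0^u\tau^{s-1}e^{-\tau}\,d\tau,\qquad s=x_2,\quad u=ax_1x_2 .$$

Apply Theorem 4.2 after a smooth cutoff and an affine change of variables. It shows that, on any compact rectangle in the open positive quadrant, $G$ has a representation (1.1) for every finite $k$. The next theorem shows that $k=\infty$ is impossible.

THEOREM 5.2. *Let $D$ be a nonempty open subset of the positive quadrant. No $C^\infty$ separation of $G$ over $D$ has a positive error exponent.*

We use two facts about ordinary differential fields of characteristic zero.

(F1) In a finitely generated differential extension, the differentially algebraic elements form a field of finite transcendence degree. This holds because intermediate differential fields are finitely generated [6, Chapter II].

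(F2) (Kolchin–Ostrowski [5].) Consider an extension of $K$ with no new constants, containing elements $\eta_i$ and nonzero elements $\chi_j$ with $\eta_i'\in K$ and $\chi_j'/\chi_j\in K$. If these elements are algebraically dependent over $K$, then $K$ contains a nontrivial constant linear combination of the $\eta_i$ or a nontrivial product of integer powers of the $\chi_j$.

*Proof.* Suppose such a separation exists. Call a function *flat* at a point if it vanishes there to infinite order.

PART ONE. (Reduction to a regular system of equations). Let $\mathcal A$ be the ring generated by $1$, the coordinates $z_j$, and all $g_{ij}^{(l)}(z_j)$, $l\ge0$. Let $\mathcal B$ be generated by $\mathcal A$, $G$, and the partial derivatives of $G$. Both rings are countable and closed under partial differentiation.

Each finite list in $\mathcal B$ defines a manifold, namely the set where its members vanish and have independent gradients. By Sard's theorem, some $x^*\in D$ is a regular value of the projection to $(x_1,x_2)$ from all these manifolds. Choose a feasible point $z^*$ over $(x^*,G(x^*))$.

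Take a maximal list in $\mathcal A$ of functions that vanish at $z^*$ and have independent gradients there. Extend it to a maximal such list in $\mathcal B$. Near $z^*$ the two lists define manifolds $\mathcal M\supset\mathcal M'$. The projection to $x$ is a submersion on $\mathcal M'$ at $z^*$, and hence on $\mathcal M$. So $\mathcal M$ has local coordinates $(x,v)$, where $v$ consists of some of the other $z_j$.

By Cramer's rule, the coordinate derivatives on $\mathcal M$ have the form $X_j/\Delta$. Here $\Delta\in\mathcal A$, $\Delta(z^*)\ne0$, and the vector fields $X_j$ have coefficients in $\mathcal A$. If $F\in\mathcal A$ vanishes at $z^*$, maximality puts its gradient in the span of the gradients of the list. Thus $X_jF\in\mathcal A$ also vanishes at $z^*$. By iteration, *every member of $\mathcal A$ that vanishes at $z^*$ is flat there on $\mathcal M$*. The same argument applies to $\mathcal B$ and $\mathcal M'$.

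In particular the active constraints are flat on $\mathcal M$, while the inactive ones remain satisfied nearby. The error bound therefore gives $G-t\le o(|z-z^*|)$ on $\mathcal M$. Since $G-t$ vanishes at $z^*$, its differential on $\mathcal M$ is zero there.

Write $t=T(x,v)$ on $\mathcal M$. The derivatives $\partial T/\partial v_j=(X_jt)/\Delta$ vanish at $z^*$, so they are flat. Thus the Taylor series of $T$ does not involve $v$. Also $G-t$ is flat on $\mathcal M'$, which contains a smooth section over the $x$-plane through $z^*$. Consequently *$G(x)$ and $T(x,v^*)$ have the same Taylor series at $x^*$*.

PART TWO. (A finiteness property). Work in the fraction field of $\mathbb R[[s-s^*,u-u^*]]$, and write a prime for $\partial_u$. The field of constants is $K_0=\mathbb R((s-s^*))$.

Let $\mathcal L$ be the field generated over $K_0$ by the Taylor series of the members of $\mathcal A$ on the section $v=v^*$ of $\mathcal M$. The formulas $X_j/\Delta$ show that $\mathcal L$ is closed under $\partial_s$ and $\partial_u$.

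As a $\partial_u$-field over $K_0$, it is generated by the finitely many series $z_j$ and $g_{ij}(z_j)$. Indeed, if $z_j'\ne0$, then $g_{ij}^{(l+1)}(z_j)=(g_{ij}^{(l)}(z_j))'/z_j'$. If $z_j'=0$, all the series $g_{ij}^{(l)}(z_j)$ lie in $K_0$.

By Part One, $\gamma=\Gamma(s)G$ lies in $\mathcal L$. So do all $\gamma_m=\partial_s^m\gamma$. Put $\lambda=\ln u$, $E=u^se^{-u}$ and $K=K_0(u,\lambda,E)$. Since

$$\gamma_m'=\lambda^mE/u\in K,$$

each $\gamma_m$ is differentially algebraic over $K_0$. By (F1), the $\gamma_m$ are algebraically dependent over $K_0$, and hence over $K$.

PART THREE. (The contradiction). That the $\gamma_m$ are independent is essentially the result of [4]. We give the argument for our field of constants.

First, $\lambda$ and $E$ are algebraically independent over $K_0(u)$ by (F2). The function $1/u$ has no rational primitive. No nonzero integer multiple of $s/u-1$ is the logarithmic derivative of a rational function, because such derivatives vanish at $u=\infty$.

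Applying (F2) to the $\gamma_m$ gives $R\in K$ and a nonzero polynomial $p$ over $K_0$ with $uR'=p(\lambda)E$. Expand $R$ as a Laurent series in $E$. The coefficient $B\in K_0(u,\lambda)$ of $E$ satisfies

$$uB'+(s-u)B=p(\lambda),$$

so $B\ne0$. Expand $B$ in descending powers of $\lambda$. Its leading coefficient $c\in K_0(u)$ is nonzero and satisfies

$$uc'+(s-u)c\in K_0 .$$

A nonzero pole of $c$ would give $uc'$ a pole of higher order that cannot cancel. A pole of order $j$ at zero would require $s=j$, which is false in $K_0$. Hence $c$ is a polynomial in $u$. But then $uc'+(s-u)c$ has degree $\deg c+1\ge1$, a contradiction. QED.

## 6. Summary and Conclusions

The conversion on which the generalized Fourier method rests extends well beyond factorable functions. With $C^k$ unary functions it applies to every $C^r$ constraint, $r\ge1$, and the supremum of the error exponents that can be guaranteed is $\min\{1,r/(nk)\}$. When $r>nk$, linear equations and one separable inequality suffice on a cube. With $C^\infty$ unary functions every closed feasible region can be separated, but a Hölder error bound may be impossible. The gamma distribution function shows the difference: on compact rectangles it admits exponent one for every finite $k$, and it admits no positive exponent for $k=\infty$.

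These are existence results. The constructions use many variables and unary functions built on Cantor sets, and we do not claim that the elimination steps of [3] succeed on the resulting systems. The endpoint $\theta=r/(nk)\le1$, which includes (1.1) at $r=nk$, is not decided here.
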